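\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The number of minimal-time trajectories of a linear control system on the cylinders of the group Sol}
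\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the linear control system on the two-dimensional cylinder studied by Ayala, Da Silva and Torreblanca, at most two minimal-time trajectories join two states. We show that no uniform bound survives in dimension three. We consider one-input linear systems satisfying the rank condition on the homogeneous spaces $\R\times\R^2/\Lambda$ of the group Sol, where $\Lambda$ is a lattice and the controls lie in $[-\rho,\rho]$. As $\rho\to\infty$, two states are joined by at most $4\log\rho/\log(1+\sqrt2)+O(1)$ minimal-time trajectories, and a system built on $\Z[\sqrt2]$ attains this bound. If a nontrivial map $\mathrm{diag}(e^t,e^{-t})$ preserves $\Lambda$, every positive integer occurs as the exact number of such trajectories once $\rho$ is large enough. For all other lattices the number never exceeds $192$.
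\end{abstract}

\section{Introduction}

A minimal-time problem asks for the fastest trajectory of a control system between two given states. The answer need not be unique, and the number of trajectories that can tie is a basic measure of how complicated the optimal synthesis is. This paper studies that number for a family of linear control systems.

A linear control system (LCS) on a Lie group has left-invariant control vectors and a drift whose flow consists of automorphisms \cite{AT}. When this flow preserves a closed subgroup, the system descends to the homogeneous space \cite{Jouan}. Ayala, Da Silva and Torreblanca \cite{ADT} treated the cylinder $\R\times\R/\Z$, a quotient of the solvable group of dimension two. There the system reduces to $\dot x=u$, $\dot y=e^x-1$, $|u|\leq\rho$. They proved that optimal controls are bang-bang with at most one switch, which leaves at most two minimal-time trajectories between two states. The winner is decided by what they call a race to $\Z$, and ties do occur \cite[Corollary 4.4]{ADT}. Thus the largest number of minimal-time trajectories is two, whatever the value of $\rho$.

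We ask how far this extends. Two copies of their equation, driven by opposite controls, give
$$\dot x=u,\qquad \dot y_1=e^x-1,\qquad \dot y_2=e^{-x}-1,\qquad |u|\leq\rho .$$
We take $(y_1,y_2)$ modulo a lattice $\Lambda\subset\R^2$. The result is an LCS on a homogeneous space of the three-dimensional group Sol. Let $N(\Lambda,\rho)$ be the largest number of minimal-time trajectories between two of its states. Our main result, Theorem \ref{main}, gives
$$N(\Lambda,\rho)\leq\frac{2\log(\rho^2\det\Lambda+2)}{\log(1+\sqrt2)}+112 ,$$
where $\det\Lambda$ is the covolume. For the lattice of the ring $\Z[\sqrt2]$, the reverse inequality holds for all $\rho$ with $-9$ in place of $112$. The tied trajectories in this example correspond to solutions of $m^2-2n^2=7$. We also find all lattices for which $N(\Lambda,\cdot)$ is unbounded. They are those preserved by some $\mathrm{diag}(e^t,e^{-t})$ with $t>0$, that is, the lattices of the compact Sol torus bundles.

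Large families of minimizers are familiar when a continuous symmetry fixes both endpoints, as in the sub-Riemannian Heisenberg group. The ties found here have an arithmetic origin instead. They are always finite in number, and they can be taken pairwise non-homotopic and bang-bang with at most two switches.

For time-optimal control of LCSs on groups we refer to \cite{AJTZ}, and for their control sets on three-dimensional solvable groups to \cite{DGO}. Loss of optimality of sub-Riemannian geodesics is studied in \cite{DGNT} on solvable groups and in \cite{GS} on a nilmanifold. We know of no earlier count of minimal-time trajectories on three-dimensional cylinders. The hyperbola that bounds our reachable sets has a Riemannian predecessor: Coiculescu and Schwartz \cite{CS}, building on Grayson's thesis, showed that large spheres of Sol are singular along arcs of hyperbolas. Translated lattices that avoid a hyperbolic region are a classical subject \cite{DH}. Howard \cite{Howard} gives sharp bounds for lattice points on convex curves in terms of affine length, and the lattice-preserving motions of a conic used in his Section 7 reappear in the last step of Lemma \ref{five}. Lemma \ref{forty} follows the idea of Lenstra's bound for divisors in a residue class \cite{Lenstra}.

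Section 2 puts the systems in normal form. Section 3 describes the reachable sets and reduces the problem to counting certain lattice points on a hyperbola. Section 4 counts these points, constructs the ties and proves the main theorem.

\section{Preliminaries}

\subsection{Linear control systems on the cylinders of Sol}

Write
$$E_x=\mathrm{diag}(e^x,e^{-x}),\qquad \gamma(x)=(e^x,e^{-x}),\qquad \one=(1,1).$$
The group Sol is $S=\R\times\R^2$ with product $(x,y)*(x',y')=(x+x',y+E_xy')$. Its left-invariant and linear vector fields are, respectively,
$$Y(x,y)=(\alpha,E_x\eta)\qquad\mbox{and}\qquad\mathcal X(x,y)=(0,Ay+(E_x-I)\xi),$$
with $\alpha\in\R$, $\eta,\xi\in\R^2$ and $A$ diagonal.

By a lattice we mean a discrete subgroup $\Lambda\subset\R^2$ of rank two. The quotient $(\{0\}\times\Lambda)\backslash S$ is the cylinder $\CC_\Lambda=\R\times\R^2/\Lambda$. The system $\mathcal X+uY$ descends to $\CC_\Lambda$ exactly when $A=0$, and the Lie algebra rank condition then reads $\alpha\xi_1\xi_2\neq0$. In that case, subtract $\alpha^{-1}\int_0^xE_r\eta\,dr$ from $y$ and apply $\mathrm{diag}(\xi_1,\xi_2)^{-1}$. After renaming the lattice and the control, the system becomes
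\begin{equation}
\dot x=u,\qquad \dot{[y]}=\gamma(x)-\one,\qquad u\in[-\rho,\rho].
\tag{$\Sigma_{\Lambda,\rho}$}
\end{equation}

We call $\Lambda$ {\it periodic} if $E_t\Lambda=\Lambda$ for some $t>0$. Invertible diagonal maps do not affect this property.

\subsection{Counting minimal-time trajectories}

We allow measurable controls, although the optimal ones will turn out to be piecewise constant. Let $N(\Lambda,\rho)$ be the supremum, over $P_0,P_1\in\CC_\Lambda$, of the number of minimal-time trajectories of $\Sigma_{\Lambda,\rho}$ from $P_0$ to $P_1$. Homotopies of trajectories are understood to fix the endpoints.

The substitution $(x(t),y(t))\mapsto(x(t/\rho),\rho y(t/\rho))$ carries $\Sigma_{\Lambda,\rho}$ to $\Sigma_{\rho\Lambda,1}$. Hence
\begin{equation}\label{scale}
N(\Lambda,\rho)=N(\rho\Lambda,1).
\end{equation}

\section{Minimal-time trajectories on $\CC_\Lambda$}

In this section $\rho=1$. Fix $P_i=(x_i,[y_i])$, $i=0,1$. Running the function $x(\cdot)$ backwards does not change the displacement of $y$, so we may assume $x_0\leq x_1$. For a time $T\geq x_1-x_0$ put
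$$\tau=x_1-x_0,\qquad s=\frac{T-\tau}{2},\qquad L=\tau+s,\qquad \kappa=2\sinh\frac L2 .$$
A trajectory of duration $T$ from $P_0$ to the fiber over $x_1$ is determined by its {\it path}, a $1$-Lipschitz function $x:[0,T]\to\R$ with $x(0)=x_0$ and $x(T)=x_1$. For $s=0$ there is only one path, so we assume $s>0$.

We close each path into a {\it loop} of period $T+\tau=2L$ by descending from $x_1$ to $x_0$ at unit speed, and we set
$$Z(x)=\frac12\int_0^{2L}\gamma(x(t))\,dt .$$
The trajectory ends at $P_1$ if and only if
\begin{equation}\label{target}
Z(x)\in\Gamma_T:=\frac12\left(y_1-y_0+\int_{x_0}^{x_1}\gamma+T\one+\Lambda\right).
\end{equation}
Two such trajectories are homotopic exactly when they have the same $Z$.

We shall use the linear forms $\ell_c(z)=\frac12(e^{-c}z_1+e^cz_2)$. They satisfy
\begin{equation}\label{amgm}
\ell_c(\gamma(x))=\cosh(x-c),\qquad \sqrt{z_1z_2}\leq\ell_c(z)\quad\mbox{for }z_1,z_2>0,
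\end{equation}
and the inequality is strict unless $e^{-c}z_1=e^cz_2$.

\subsection{The candidate trajectories}

\subsubsection{Zigzags}

For $d\in[x_1-L/2,\,x_0+L/2]$, the {\it zigzag} with center $d$ is the path that runs at unit speed through
$$x_0\ \to\ d-L/2\ \to\ d+L/2\ \to\ x_1 .$$
Its loop covers $[d-L/2,d+L/2]$ twice, so $Z=\kappa\gamma(d)$. These values form an arc $\HC$ of the hyperbola $z_1z_2=\kappa^2$, whose parameter interval has length $s$. If $\tau=0$, the time reversal of a zigzag is a path with the same $Z$. It differs from the zigzag when $d$ is interior to the parameter interval.

\subsubsection{Resting paths}

For $c\in[x_0-s,x_1+s]$, the {\it resting path} $x^c$ goes at unit speed from $x_0$ to $c$, waits there as long as it can, and goes at unit speed to $x_1$. Let $I_c$ be the smallest interval containing $x_0,x_1,c$, and let $w(c)=L-|I_c|$. The wait lasts $2w(c)$, so
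\begin{equation}\label{B}
B(c):=Z(x^c)=\int_{I_c}\gamma+w(c)\gamma(c),\qquad B'(c)=w(c)\,(e^c,-e^{-c}).
\end{equation}
We have $w(c)>0$ except at the two extreme values of $c$, where $x^c$ is one of the two extreme zigzags. Hence $B$ traces the graph of a strictly decreasing, strictly convex function $g:[z_-,z_+]\to(0,\infty)$ with the same endpoints as $\HC$. Let $\BC$ be this graph without its endpoints, and put
$$U=U_T=\{z:\ z_-<z_1<z_+,\ \ g(z_1)<z_2<\kappa^2/z_1\}.$$

\begin{proposition}\label{reach}
The values $Z=Z(x)$ have the following properties.
\begin{enumerate}
\item $Z_1Z_2\leq\kappa^2$, with equality only for zigzags and, if $\tau=0$, their reversals.
\item $z_-\leq Z_1\leq z_+$ and $Z_2\geq g(Z_1)$. Equality in the last inequality holds only for resting paths.
\item The set of all values of $Z$ is $R=U\cup\HC\cup\BC$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The function $x(t+L)-x(t)$ on the loop changes to its negative when $t$ increases by $L$. So there is $t_0$ with $x(t_0)=x(t_0+L)=:d$. Then $|x(t)-d|\leq\mathrm{dist}(t,t_0+L\Z)$, and
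$$\sqrt{Z_1Z_2}\leq\ell_d(Z)=\frac12\int_0^{2L}\cosh(x(t)-d)\,dt\leq2\int_0^{L/2}\cosh t\,dt=\kappa .$$
Equality forces $|x(t)-d|=\mathrm{dist}(t,t_0+L\Z)$ and $\int_0^{2L}\sinh(x(t)-d)\,dt=0$. The loop then travels once up and once down $[d-L/2,d+L/2]$ at unit speed. It is determined by its direction of arrival at $x_0$ at time $2L$, and this direction is downward if $\tau>0$.

2. Every path lies between the two extreme resting paths, which gives the bounds on $Z_1$. Choose $c$ with $B_1(c)=Z_1$. The Lipschitz condition gives
$$|x(t)-c|\geq\max\{0,\ |x_0-c|-t,\ |x_1-c|-(T-t)\}=|x^c(t)-c|$$
on $[0,T]$. Therefore $\ell_c(Z)\geq\ell_c(B(c))$, that is, $Z_2\geq g(Z_1)$. Equality forces $|x-c|=|x^c-c|$, and then $x=x^c$ by continuity.

3. By item 1, $\BC$ lies strictly below $\HC$, so $\HC\cup\BC$ is a Jordan curve bounding $U$. The zigzags and the resting paths form a closed curve in the convex set of all paths, and $Z$ maps it once around $\HC\cup\BC$. This Jordan curve is therefore contractible in the image of $Z$, so the image contains $U$. Items 1 and 2 give the other inclusion.
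\end{proof}

\begin{corollary}\label{count}
If $T>\tau$ is the minimal time from $P_0$ to $P_1$, then $\Gamma_T\cap U=\emptyset$, and the number of minimal-time trajectories is at most
$$2\,\#(\Gamma_T\cap\HC)+\#(\Gamma_T\cap\BC).$$
\end{corollary}

\begin{proof}
The data $z_\pm$, $g$ and $\kappa$ depend continuously on $T$. If $z\in\Gamma_T\cap U_T$, then $z-\frac\epsilon2\one\in\Gamma_{T-\epsilon}\cap U_{T-\epsilon}$ for small $\epsilon>0$. By item 3 above, $P_1$ would be reached at time $T-\epsilon$. The count follows from the equality cases in items 1 and 2.
\end{proof}

\subsection{Reductions}\label{red}

Let $\Gamma$ be any translate of a lattice $\Gamma^0$ such that $\Gamma\cap U=\emptyset$. We show that, with boundedly many exceptions, the points of $\Gamma\cap R$ lie on $\HC$ and have a large empty box around them. We begin with two observations.

\begin{itemize}
\item[\bf (A)] We may assume $x_0=-\tau/2$ and $x_1=\tau/2$.
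\end{itemize}
Indeed, translating $x_0$ and $x_1$ by $c$ replaces $U,\HC,\BC$ by their images under $E_c$. Applying $E_c$ to $\Gamma$ as well changes neither the covolume of $\Gamma^0$ nor the set of maps $E_t$ that preserve it. After this reduction $\HC=\{\kappa\gamma(d):|d|\leq s/2\}$, and $U$ is symmetric under exchange of the coordinates.

\begin{itemize}
\item[\bf (B)] If $z_1z_2<\kappa^2$ and $z$ strictly exceeds, in both coordinates, a point $z'$ of the convex hull of $R$, then $z\in U$.
\end{itemize}
Indeed, convexity gives $z'_2\geq g(z_1')\geq\kappa^2/z_+$. Hence $z_-\leq z_1'<z_1<\kappa^2/z_2<z_+$, and $z_2>g(z_1')>g(z_1)$.

\begin{lemma}\label{lower}
The arc $\BC$ contains at most $20$ points of $\Gamma$.
\end{lemma}

\begin{proof}
We claim that the five half-planes $\{\ell_d<\kappa\}$, with $d\in\{0,\pm s/4,\pm s/2\}$, cover $\BC$.

If $|c|\leq s/2$, choose such a $d$ with $|c-d|\leq s/8$. The interval $J=[d-L/2,d+L/2]$ contains $I_c$, and $J\setminus I_c$ has measure $w(c)\geq s/2$. The mean of $|x-d|$ over $J\setminus I_c$ is thus at least $w(c)/4\geq|c-d|$. By the strict Jensen inequality,
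$$\kappa-\ell_d(B(c))=\int_{J\setminus I_c}\cosh(x-d)\,dx-w(c)\cosh(c-d)>0 .$$
For $c>s/2$, the function $\ell_{s/2}(B(c))$ has derivative $w(c)\sinh(c-s/2)$. It increases strictly to the value $\kappa$, which it takes at the endpoint. The case $c<-s/2$ is symmetric, and the claim follows.

Suppose that one of the half-planes contains five points of $\Gamma\cap\BC$. Two of them are congruent modulo $2\Gamma^0$, so their midpoint is in $\Gamma$. It lies strictly above the graph of $g$, and strictly below the hyperbola by (\ref{amgm}). This contradicts $\Gamma\cap U=\emptyset$.
\end{proof}

Call a point $\kappa\gamma(d)\in\HC$ {\it central} if $|d|\leq s/2-11$.

\begin{lemma}\label{ends}
At most $46$ points of $\Gamma\cap\HC$ are not central.
\end{lemma}

\begin{proof}
Let $\kappa\gamma(d)$ and $\kappa\gamma(d+\epsilon)$ belong to $\Gamma\cap\HC$, with $\epsilon>0$. We show that $2\epsilon>\tanh(s/4)$. By symmetry we may assume $d\leq0$. The unit speed path
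$$x_0\ \to\ d-\tau/2\ \to\ d+L/2\ \to\ d+\tau/2\ \to\ d+L/2\ \to\ x_1$$
has duration $\tau+2s=T$. For this path
$$Z=E_d\left(\int_{-\tau/2}^{L/2}\gamma+\int_{\tau/2}^{L/2}\gamma\right)=\kappa E_d(1+\omega,1-\omega),$$
where
$$\omega=\frac{\cosh\frac L2-\cosh\frac\tau2}{\sinh\frac L2}=\sinh\frac s2-\Big(\cosh\frac s2-1\Big)\coth\frac L2\geq\tanh\frac s4 ,$$
because $L\geq s$. If $2\epsilon\leq\omega$, then $\kappa E_d(1+2\epsilon,1-2\epsilon)$ lies in the convex hull of $R$. The point
$$2\kappa\gamma(d+\epsilon)-\kappa\gamma(d)=\kappa E_d(2e^\epsilon-1,\,2e^{-\epsilon}-1)\in\Gamma$$
exceeds it in both coordinates, and its coordinates have product $\kappa^2(5-4\cosh\epsilon)<\kappa^2$. By (B) it lies in $U$, a contradiction.

The parameters of the non-central points lie in two intervals of length $\min\{s/2,11\}$. Since $s/\tanh(s/4)$ is increasing, each interval contains at most $1+22/\tanh(11/2)<24$ of them.
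\end{proof}

\begin{lemma}\label{box}
If $z\in\Gamma\cap\HC$ is central, then no nonzero $v\in\Gamma^0$ satisfies both $|v_1|<0.999\,z_1$ and $|v_2|<0.999\,z_2$.
\end{lemma}

\begin{proof}
Write $z=\kappa\gamma(d)$. On $I_d$ we have $|x-d|\leq\tau/2+|d|\leq L/2-11$. So (\ref{B}) gives
$$\frac{\ell_d(B(d))}{\kappa}\leq\frac{2\sinh(L/2-11)+L}{2\sinh(L/2)}\leq e^{-11}+\frac{11}{\sinh11}<0.0005 .$$
Hence $B_i(d)<0.001\,z_i$ for $i=1,2$. For a vector $v$ as in the statement, both $z+v$ and $z-v$ would exceed $B(d)$ in both coordinates. The product of their four coordinates is $(z_1^2-v_1^2)(z_2^2-v_2^2)<\kappa^4$. By (B), one of these two points of $\Gamma$ would lie in $U$.
\end{proof}

\section{The main results}

We first count the points described by Lemma \ref{box}, after dividing by $\kappa$. We then construct the ties and state the main theorem.

\subsection{Lattice points on a hyperbola}

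Let $\Theta$ be a translate of a lattice $\Theta^0$ of covolume $\Delta$, and write $q(r)=(r,1/r)$ for $r>0$. A point $q(r)\in\Theta$ is {\it isolated} if no nonzero $v\in\Theta^0$ has $|v_1|/r<0.999$ and $r|v_2|<0.999$. If an isolated point exists, Minkowski's convex body theorem gives
\begin{equation}\label{mink}
\Delta\geq0.999^2>0.998 .
\end{equation}

For $a,b>1$ let $h(a,b)=(a-1)(b-1)(1-\frac1{ab})$. This function is symmetric and strictly increasing in each variable. For $r<r'<r''$, a direct calculation shows that
\begin{equation}\label{det}
\det\big(q(r')-q(r),\,q(r'')-q(r')\big)=h(r'/r,\,r''/r').
\end{equation}
When the three points belong to $\Theta$, this number is a positive integer multiple of $\Delta$.

From now on
$$\lambda=\log(1+\sqrt2),\qquad\mbox{so that}\qquad e^{2\lambda}=3+2\sqrt2,\qquad e^{4\lambda}=33.97\ldots$$
The next lemma is the source of the sharp constant.

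\begin{lemma}\label{five}
Let $q(r_0),\dots,q(r_4)$ be isolated points of $\Theta$, with $r_0<\dots<r_4$. Then either $r_4/r_0\geq34$, or else $r_4/r_0=e^{4\lambda}$ and $E_{2\lambda}\Theta^0=\Theta^0$.
\end{lemma}

\begin{proof}
Put $a_k=r_k/r_{k-1}$ and $f_k=q(r_k)-q(r_{k-1})\in\Theta^0$. Assume $a_1a_2a_3a_4<34$.

{\it Bounds on the ratios.} Dividing $f_k$ coordinatewise by $q(r_{k-1})$ gives $(a_k-1,\,1/a_k-1)$. Since $1-1/a_k<a_k-1$, isolation yields $a_k\geq1.999$. For $k=1,2,3$, dividing $f_{k+1}-f_k\neq0$ coordinatewise by $q(r_k)$ gives
\begin{equation}\label{second}
\big(a_{k+1}+1/a_k-2,\ \ a_k+1/a_{k+1}-2\big).
\end{equation}
Both entries exceed $-0.001$, so one of them is at least $0.999$. Thus $\max\{a_k,a_{k+1}\}\geq2.999-1/1.999>2.498$, and
\begin{equation}\label{pairs}
a_ka_{k+1}>4.99,\qquad h(a_k,a_{k+1})>h(1.999,\,2.498)>1.19 .
\end{equation}
Our assumption now gives
$$a_1a_2<7,\qquad a_3a_4<7,\qquad a_2a_3<9,\qquad a_k<\frac{34}{4.99\cdot1.999}<3.41 .$$
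Moreover, one of $a_1a_2$ and $a_3a_4$ is less than $6$.

{\it The three determinants equal $\Delta$.} The inequality $h(a,b)\leq(\sqrt{ab}-1)^2(1-\frac1{ab})$ shows that $h(a,b)$ is less than $1.76$, $2.33$ or $3.56$ when $ab$ is less than $6$, $7$ or $9$, respectively. Write $h(a_k,a_{k+1})=n_k\Delta$, with $n_k$ a positive integer. By (\ref{mink}), the pair with product less than $6$ has $n_k=1$. Then (\ref{pairs}) improves (\ref{mink}) to $\Delta>1.19$. It follows that $n_1=n_3=1$ and $n_2\leq2$. In particular, $(f_1,f_2)$ and $(f_3,f_4)$ are bases of $\Theta^0$.

If $n_2=2$, then $\Theta^0$ contains one of $f_2/2$, $f_3/2$ and $(f_3-f_2)/2$. The first two are excluded because $f_2$ and $f_3$ belong to bases. The third contradicts the isolation of $q(r_2)$, because the entries of (\ref{second}) lie between $-0.001$ and $3.41+0.51-2=1.92$. Hence $n_2=1$.

{\it Conclusion.} We have $h(a_1,a_2)=h(a_2,a_3)=h(a_3,a_4)$, so $a_3=a_1$ and $a_4=a_2$. Define $t$ by $e^t=a_1a_2$. The map $E_t$ sends $(f_1,f_2)$ to $(f_3,f_4)$, so it preserves $\Theta^0$ and has integer trace. Since $4.99<e^t<6$, the trace $e^t+e^{-t}$ equals $6$. Therefore $t=2\lambda$ and $r_4/r_0=e^{4\lambda}$.
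\end{proof}

\begin{lemma}\label{forty}
If $\Delta>0.998$ and $\Theta^0$ is not periodic, then $\Theta$ contains at most $40$ points $q(r)$.
\end{lemma}

\begin{proof}
Suppose that $q(r_k)\in\Theta$ for $r_0<\dots<r_{40}$. Applying some $E_t$, we may assume $r_0=1$.

{\it The data are rational.} Five points determine a nondegenerate conic. So the hyperbola has a rational equation in affine coordinates in which $\Theta=\Z^2$. Its center is then a rational point, which means that $\Theta\subset\Q\Theta^0$. Also, the form $v_1v_2$ on $\Theta^0$ is proportional to an integral form of positive discriminant. If this discriminant were not a square, Pell's equation would give an automorphism of $\Theta^0$ preserving $v_1v_2$, with determinant $1$ and trace greater than $2$. Such a map is an $E_t$ with $t\neq0$, contrary to the hypothesis. Hence both axes contain nonzero vectors of $\Theta^0$. Since $(1,1)\in\Q\Theta^0$, we get $\Q\Theta^0=\Q^2$. Thus $\Delta$ and all the $r_k$ are rational.

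{\it An estimate at each prime.} For a triple of indices $I=\{i,j,k\}$ let
$$\delta_I=\left|\Big(1-\frac{r_j}{r_i}\Big)\Big(1-\frac{r_k}{r_j}\Big)\Big(1-\frac{r_i}{r_k}\Big)\right| .$$
This does not depend on the order of the indices, and $\delta_I/\Delta$ is a positive integer by (\ref{det}). Fix a prime $p$, with valuation $\nu$. Let $\sigma_p(I)$ be the difference between the largest and the smallest $\nu(r_i)$ with $i\in I$, and let $\sigma_p$ be the same difference over all $41$ indices. We claim that
\begin{equation}\label{padic}
\nu(\delta_I)\geq\nu(\Delta)+\sigma_p-\sigma_p(I).
\end{equation}
Recall that $\nu(1-r)\geq\min\{0,\nu(r)\}$, with equality when $\nu(r)\neq0$. Hence $\nu(\delta_I)\geq-\sigma_p(I)$, with equality when the three valuations are distinct.

If the $\nu(r_k)$ take at least three values, a triple with the largest, the smallest and an intermediate value shows that $\nu(\Delta)\leq-\sigma_p$. This gives (\ref{padic}). The claim is also clear when $\sigma_p(I)=\sigma_p$. In the remaining case the $\nu(r_k)$ take exactly two values and are constant on $I=\{i,j,k\}$. For an index $l$ with the other value,
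$$\nu(\Delta)\leq\nu(\delta_{\{i,j,l\}})=\nu(1-r_j/r_i)-\sigma_p\leq\nu(\delta_I)-\sigma_p .$$
This proves (\ref{padic}).

{\it Summation.} Given five real numbers, the diameters of their ten triples add up to at most nine times the diameter of all five. Indeed, the diameters of the three smallest and of the three largest add up to the whole diameter. Let $K=\{k,\dots,k+4\}$. By (\ref{padic}),
$$\sum_{I\subset K}\nu(\delta_I)\geq10\,\nu(\Delta)+\sigma_p .$$
Multiply by $\log p$, sum over the primes, and put $\sigma=\sum_p\sigma_p\log p$. Since $h(a,b)<ab$, each $\log\delta_I$ is less than the diameter of $\{\log r_i:i\in I\}$. Therefore
$$10\log\Delta+\sigma\leq\sum_{I\subset K}\log\delta_I<9\log\frac{r_{k+4}}{r_k}.$$
We add these inequalities for $k=0,4,\dots,36$. Prime factorization gives $\log(r_{40}/r_0)\leq\sigma$, so $100\log\Delta+10\sigma<9\sigma$. Hence $\sigma<0.21$. But the $r_k$ are distinct positive rationals, so $\sigma\geq\log2$. This is a contradiction.
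\end{proof}

\subsection{Ties in the race to the lattice}

The next result turns solutions of a quadratic equation into globally optimal trajectories.

\begin{proposition}\label{ties}
Let $\rho=1$, $L>0$ and $\kappa=2\sinh(L/2)$. Let $\Gamma$ be a translate of $\frac12\Lambda$ whose points with positive coordinates all satisfy $z_1z_2\geq\kappa^2$, and put $\DC=\{d:\kappa\gamma(d)\in\Gamma\}$. Let $J\subset[-L/2,L/2]$ be a closed interval of positive length that meets $\DC$.

Then there are $P_0,P_1\in\CC_\Lambda$ whose minimal-time trajectories are exactly the zigzags with center in $\DC\cap J$, together with their reversals if $J=[-L/2,L/2]$. Different centers give non-homotopic trajectories.
\end{proposition}

\begin{proof}
Write $J=[d_-,d_+]$ and take
$$x_0=d_+-L/2\leq0,\qquad x_1=d_-+L/2\geq0,\qquad s=d_+-d_- .$$
Then $\tau=L-s$, and the parameter interval of $\HC$ is $J$. Put $T=\tau+2s$ and choose $y_0,y_1$ so that $\Gamma_T=\Gamma$.

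A path of duration $T$ that joins $P_0$ to $P_1$ has $Z\in\Gamma$, hence $Z_1Z_2\geq\kappa^2$. By Proposition \ref{reach}, these paths are precisely the ones listed.

Suppose that a shorter trajectory joins $P_0$ to $P_1$. It meets the fiber $x=0$, where the control $u=0$ holds the state fixed. Waiting there produces a trajectory of duration $T$ from $P_0$ to $P_1$. Its path does not have unit speed, so it is not on the list, a contradiction. Finally, different centers give different values of $Z$.
\end{proof}

\subsection{The number of minimal-time trajectories}

Let
$$\Lambda_2=\{(m+n\sqrt2,\ m-n\sqrt2):\ m,n\in\Z\},\qquad\det\Lambda_2=2\sqrt2 .$$

\begin{theorem}\label{main}
Let $\Lambda\subset\R^2$ be a lattice, let $\rho>0$, and put $D=\rho^2\det\Lambda$ and $\lambda=\log(1+\sqrt2)$. The system $\Sigma_{\Lambda,\rho}$ has the following properties.
\begin{enumerate}
\item In all cases,
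$$N(\Lambda,\rho)\leq\frac2\lambda\log(D+2)+112 .$$
If $E_{2\lambda}\Lambda\neq\Lambda$, then $\lambda$ can be replaced in this bound by the larger number $\frac14\log34$.
\item If $\Lambda=\Lambda_2$, then
$$N(\Lambda,\rho)\geq\frac2\lambda\log(D+2)-9 .$$
\item If $\Lambda$ is not periodic, then $N(\Lambda,\rho)\leq192$.
\item If $E_t\Lambda=\Lambda$ with $t>0$, then $N(\Lambda,\rho)\geq\frac4t\log\rho-C$, with $C$ independent of $\rho$. Moreover, for each $n\geq1$ and all sufficiently large $\rho$, some two states are joined by exactly $n$ minimal-time trajectories, which are pairwise non-homotopic and bang-bang with at most two switches.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{scale}) we work with $\Sigma_{\rho\Lambda,1}$, whose lattice has covolume $D$.

{\it Items 1 and 3.} Let $T$ be the minimal time between two states. We may assume $s>0$. By Corollary \ref{count}, Section \ref{red} applies to $\Gamma=\Gamma_T$, normalized as in (A). Let $M$ be the number of central points of $\Gamma\cap\HC$. By Lemmas \ref{lower} and \ref{ends}, the number of minimal-time trajectories is at most
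$$2(M+46)+20=2M+112 .$$
Assume $M\geq1$. By Lemma \ref{box}, the central points give isolated points of $\Theta=\kappa^{-1}\Gamma$, for which $\Delta=D/(4\kappa^2)$. If $\Lambda$ is not periodic, (\ref{mink}) and Lemma \ref{forty} give $M\leq40$. This proves item 3.

For any $\Lambda$, (\ref{mink}) gives $\kappa^2<D$, and therefore
$$e^s\leq e^L<\kappa^2+2<D+2 .$$
The parameters of the central points lie in an interval of length $s-22$. By Lemma \ref{five}, any five of them span a length of at least $4\lambda$. Hence
$$M\leq4+\frac{s-22}\lambda<\frac s\lambda<\frac{\log(D+2)}\lambda .$$
If $E_{2\lambda}\Lambda\neq\Lambda$, the same argument applies with $\log34$ in place of $4\lambda$. This proves item 1.

{\it Item 2.} Consider the following translate of $\frac\rho2\Lambda_2$:
$$\Gamma=\frac\rho4\,\{(m+n\sqrt2,\ m-n\sqrt2):\ m,n\mbox{ odd}\}.$$
For odd $m$ and $n$ we have $m^2-2n^2\equiv7\pmod8$. So Proposition \ref{ties} applies with $\kappa=\rho\sqrt7/4$.

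The pairs $(m,n)=(3,\pm1)$ give $\pm d_0\in\DC$, where $d_0=\log\frac{3+\sqrt2}{\sqrt7}\in(0,\lambda)$. The map $E_{2\lambda}$ acts by $(m,n)\mapsto(3m+4n,\,2m+3n)$, which permutes the odd pairs. Thus $\DC\supset\pm d_0+2\lambda\Z$, and $\DC$ meets every interval $(j\lambda,(j+1)\lambda)$ with $j\in\Z$.

Take $J=[-L/2,L/2]$. Its interior contains at least $L/\lambda-2$ centers, and each gives two trajectories. Since $e^L>\kappa^2+1>(D+2)/7$,
$$N(\Lambda_2,\rho)\geq\frac{2L}\lambda-4\geq\frac2\lambda\log(D+2)-\frac{2\log7}\lambda-4 .$$
As $2\log7<5\lambda$, item 2 follows.

{\it Item 4.} For $v\in\Lambda$, the number $\det(E_tv,v)=2v_1v_2\sinh t$ is an integer multiple of $\det\Lambda$. So $v_1v_2$ attains a minimum $\mu^2>0$ on the points of $\Lambda$ with positive coordinates, say at $\mu\gamma(d_0)$. Apply Proposition \ref{ties} with $\Gamma=\frac\rho2\Lambda$ and $\kappa=\rho\mu/2$.

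The set $\DC$ is locally finite, does not depend on $\rho$, and contains $d_0+t\Z$. Also $L>2\log(\rho\mu/2)$. The choice $J=[-L/2,L/2]$ gives at least $2(L/t-1)$ trajectories, which proves the first assertion. For the second, fix an interval $J$ containing exactly $n$ points of $\DC$. It is a proper subinterval of $[-L/2,L/2]$ for all large $\rho$.
\end{proof}

\begin{corollary}
The function $N(\Lambda,\cdot)$ is unbounded if and only if $\Lambda$ is periodic. As $\rho\to\infty$,
$$N(\Lambda_2,\rho)=\frac{4\log\rho}{\log(1+\sqrt2)}+O(1).$$
No lattice has a larger value of $\limsup_{\rho\to\infty}N(\Lambda,\rho)/\log\rho$, and any lattice with the same value is preserved by $\mathrm{diag}(3+2\sqrt2,\,3-2\sqrt2)$.
\end{corollary}

\begin{example}
Take $\Lambda=\Lambda_2$, $\rho=16$ and $T^*=\frac14\operatorname{arsinh}(2\sqrt7)$. Let
$$P_0=(0,[0]),\qquad P_1=\Big(0,\Big[\tfrac{1+\sqrt2}2-T^*,\ \tfrac{1-\sqrt2}2-T^*\Big]\Big).$$
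These are the states of item 2 in the original variables, and the minimal time between them is $T^*$. The condition $|d|\leq L/2$ becomes $|n|\leq7\sqrt2$. The solutions of $m^2-2n^2=7$ in this range with $m>0$ are
$$(3,\pm1),\qquad(5,\pm3),\qquad(13,\pm9).$$
Hence exactly twelve minimal-time trajectories join $P_0$ to $P_1$, two in each of six homotopy classes.
\end{example}

\begin{remark}
The coefficient $2/\lambda$ in Theorem \ref{main} is optimal, but we have not tried to optimize the constants $9$, $112$ and $192$. The upper bounds concern the group Sol only, since their proof uses the fact that $\HC$ is an arc of a conic.
\end{remark}

\end{document}
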